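\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OEr}{\operatorname{OE}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\Bayes}{\mathrm{Bayes}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The lowest estimable floor for subspace error\\ in high-dimensional factor models}
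\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $k$-factor model with a fixed number $n>k$ of observations and a growing number of variables, the leading principal components stay a positive distance from the span of the loadings. Bernstein et al.\ (2026) show that this floor can be estimated from data when the noise is independent across dates and satisfies moment conditions. We determine how far the floor can be lowered while it remains estimable under their assumptions. For a factor path in general position and loadings sampled from a regular population, the optimal cosines are the uncentered canonical correlations between a variable's loadings and the sums of functions of at most $n-k$ of its observations. An explicit estimator attains this bound. Its error is estimable, and is asymptotically never larger than that of principal component analysis (PCA) or of James--Stein shrinkage toward the constant vector. No measurable estimator with estimable error does better. In particular, applying a non-affine Lipschitz function to the entries of a principal component destroys estimability, whatever the value of $n$. The new floor is strictly below that of PCA when $n\ge k+2$ and the noise is i.i.d., non-Gaussian and independent of the loadings. We give examples in which it is near $0$ while the PCA floor is near $1$, and, for almost every path, examples in which it is near $1$ while the Bayes floor is near $0$.
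\end{abstract}

\noindent\textbf{Keywords:} statistical factor model, principal component analysis, estimable error, lower bound, empirical Bayes, high dimension

\section{Introduction}

A latent factor model describes $n$ observations of $p$ variables by
\[
Y=BF+Z,
\]
where $B$ is a $p\times k$ matrix of loadings, $F$ is a $k\times n$ path of factor returns, and $Z$ holds the specific returns, or noise. Only $Y$ is observed. When the history is short, the natural limit is $p\to\infty$ with $n$ fixed. In that limit \citet{source} show that the squared sine of the angle between the $j$th principal component and the subspace $\cB=\operatorname{col}(B)$ tends to
\[
\OEr_j=\frac{\delta^2}{n\lambda_j+\delta^2},
\]
where $\delta^2$ is the average specific variance and $\lambda_j$ is the scaled realized variance of the $j$th systematic component. They also show that this \emph{out-of-subspace error} is \emph{estimable}: a ratio of sample eigenvalues converges to it, with no knowledge of the noise distribution.

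The number $\OEr_j$ is a floor for PCA, and other estimators can go below it. But a user who abandons PCA may lose the ability to say how large the error is. This article asks how small the out-of-subspace error can be made if it must remain estimable under the same assumptions.

\paragraph{The main result.}
Suppose that any $k$ columns of $F$ are linearly independent, and that the variables are sampled from a population. Let $\beta\in\R^k$ and $y\in\R^n$ be the loadings and the observations of a typical variable. Let $\cL$ be the closed span of the functions of $y$ that depend on at most $n-k$ dates, and let $\beta_\cL$ be the least squares projection of $\beta$ on $\cL$. With $G=\E\beta\beta^\top$, put
\begin{equation}\label{eq:star}
\OEr_j^*=1-\eig_j\big(G^{-1/2}\,\E[\beta_\cL\beta_\cL^\top]\,G^{-1/2}\big),
\end{equation}
where $\eig_j$ is the $j$th largest eigenvalue. Theorem~\ref{thm:upper} gives an estimator, computed from $Y$ and $k$ alone, whose error is estimable and whose $j$th principal angle with $\cB$ has squared sine at most $\OEr_j^*$ in the limit. Theorem~\ref{thm:lower} shows that, for populations satisfying the regularity conditions of Section~\ref{sec:lower}, no estimator with estimable error does better. The lower bound covers all measurable functions of the data.

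\paragraph{Why $n-k$.}
A vector computed from $n-k$ dates is independent of the noise on the other $k$ dates. Those $k$ dates therefore reveal its projection on $\cB$. Projection is linear, so the same holds for a sum of such vectors, even when the sum uses every date. PCA is the case in which each summand is a multiple of one column of $Y$. For the converse we construct models that generate the same data law but assign different errors to any estimator with a component outside $\cL$.

\paragraph{Three floors.}
Projecting $\beta$ on the linear functions of $y$ gives the PCA floor. Projecting on all functions of $y$ gives the Bayes floor, which can be reached by someone who knows $F$ and the population. Thus
\[
\OEr_j^{\Bayes}\le\OEr_j^*\le\OEr_j .
\]
Theorem~\ref{thm:gaps} gives conditions for strict inequality and shows that either gap can be arbitrarily close to $1$.

Section~\ref{sec:lit} places the results in the literature, and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state and prove the upper and lower bounds. Section~\ref{sec:gaps} compares the floors, and Section~\ref{sec:prior} returns to the closest earlier work. Supporting lemmas are in Appendix~\ref{app:lemmas}, and Theorem~\ref{thm:gaps} is proved in Appendix~\ref{app:gaps}.

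\section{Related literature and new contributions}\label{sec:lit}

\subsection{Improving principal components}

The fixed-$n$ limits of sample eigenvectors under linearly growing spikes go back to \citet{jung2012}. James--Stein corrections reduce the error by combining principal components with given reference vectors \citep{gps2022,shkolnik2022,gurdogan2024,yoon2025}; see \citet{seong2026} for a comparison across asymptotic regimes. When $n$ and $p$ grow together, nonlinear methods are known to help. \citet{perry2018} transform the entries to exploit a known non-Gaussian noise law, and \citet{zhong2022} apply empirical Bayes denoising to principal components.

\subsection{Held-out observations}

The use of a held-out replicate in place of a known noise law is due to \citet{johns1957} and \citet{krutchkoff1967}. It underlies the Aurora method of \citet{aurora} and the self-supervised denoisers of \citet{batson2019}. \citet{tachella2024} study the trade-off between knowledge of the noise and the flexibility of a denoiser. \citet{robbins1956} observed that $n$ Bernoulli trials identify only $n$ moments of a mixing law, one too few for the posterior mean. Our estimator builds on the first idea and our lower bound on the last.

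\subsection{Our contributions}

The principal contribution is Theorem~\ref{thm:lower}, which turns the requirement that an error be estimable into an exact restriction on the estimator. Theorem~\ref{thm:upper} shows that the resulting bound is attained, although $F$ and the noise law are unknown. We are not aware of an earlier identification of the floor \eqref{eq:star}.

\section{Model and assumptions}\label{sec:model}

Fix $n>k\ge1$. All statements are conditional on the path $F=[f_1,\dots,f_n]$, and limits are taken as $p\to\infty$. We write $Y_i\in\R^n$ for the $i$th row of $Y$, $z^{(l)}$ for the $l$th column of $Z$, and $\one$ for a vector of ones. A subscript $S\subset\{1,\dots,n\}$ selects dates. Unmarked norms are Euclidean or spectral.

\begin{assumption}[General position]\label{a:path}
Any $k$ columns of $F$ are linearly independent.
\end{assumption}

\begin{assumption}[Specific returns]\label{a:noise}
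$Z$ consists of the first $p$ rows of an infinite array with independent, identically distributed, mean-zero columns. For some $C<\infty$ and all $p$,
\[
\sup_{\|a\|=1}\E(a^\top z^{(l)})^4\le C,\qquad \Var\|z^{(l)}\|^2\le Cp,
\]
and $\delta_p^2:=\E\|z^{(l)}\|^2/p\to\delta^2>0$.
\end{assumption}

\begin{assumption}[Loadings]\label{a:load}
The matrices $B=B^{(p)}$ are deterministic, $B^\top B/p$ converges to a positive definite $G$, and $M:=G^{1/2}FF^\top G^{1/2}/n$ has distinct eigenvalues $\lambda_1>\dots>\lambda_k>0$.
\end{assumption}

Assumption~\ref{a:path} holds for almost every path and is in force throughout. A \emph{standard model} is a loading sequence and a noise law satisfying Assumptions~\ref{a:noise} and~\ref{a:load}. These restate, at the path $F$, Assumptions 2, 3, 4 and 6 of \citet{source}. Their other two assumptions concern the population covariance of the factors, which does not affect $\cB$.

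\paragraph{Estimable errors.}
An \emph{estimator} is a sequence of Borel maps from $Y$ to a $p\times q$ matrix $\hat H$ with orthonormal columns, where $q\le k$ is fixed. With $U=B(B^\top B)^{-1/2}$, the squared sines of its principal angles with $\cB$, and their sum, are
\[
\err_j(\hat H)=1-\eig_j(U^\top\hat H\hat H^\top U)\quad(j\le q),\qquad
\err(\hat H)=q-\|U^\top\hat H\|_\Fr^2 .
\]
The error of $\hat H$ is \emph{estimable} if there are Borel statistics $T_p(Y)$ such that $T_p-\err(\hat H)\to0$ in probability in every standard model with path $F$.

Let $H=[h_1,\dots,h_k]$ hold the leading unit eigenvectors of $YY^\top$. The proof of Theorem~1 of \citet{source} gives, almost surely in every standard model,
\begin{equation}\label{eq:pca}
U^\top HH^\top U\to nM(nM+\delta^2I)^{-1},\qquad\text{so that}\qquad \err_j(H)\to\OEr_j .
\end{equation}
Their Corollary~1 says that the error of $H$ is estimable.

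\paragraph{Populations.}
A fixed guess can be exactly right for one loading sequence, so a lower bound must average over loadings. A \emph{population} is a random \emph{type} $\tau$, with law $\mu$ on a standard Borel space, which determines a loading vector $\beta=\beta(\tau)$ and a mean-zero noise law $\nu_\tau$. Given $\tau$, the observations are
\[
y=F^\top\beta+z,\qquad z_1,\dots,z_n\ \text{i.i.d.}\sim\nu_\tau .
\]
We require that $\E\|\beta\|^4<\infty$, that the $\nu_\tau$ have uniformly bounded fourth moments, that $\delta^2=\E z_l^2>0$, and that $G=\E\beta\beta^\top$ be as in Assumption~\ref{a:load}. \emph{Sampling} from the population means drawing independent copies of $(\tau,y)$, one for each row of $Y$. By the strong law, almost every sequence of types gives a standard model. We write $P$ for the law of $y$, and also for its density when there is one.

For a closed subspace $\mathcal V\subset L^2(P)$, let $\beta_{\mathcal V}$ be the coordinatewise projection of $\beta$ on $\mathcal V$, and put
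\[
K_{\mathcal V}=G^{-1/2}\,\E[\beta_{\mathcal V}\beta_{\mathcal V}^\top]\,G^{-1/2}.
\]
Let $\cL$ be the closed span of the bounded functions of $y_S$, over all $S$ with $|S|=n-k$. Table~\ref{tab} lists three nested choices of $\mathcal V$. For the linear functions, the regression formula gives $K_\lin=nM(nM+\delta^2I)^{-1}$, which agrees with \eqref{eq:pca}. For $\mathcal V=L^2(P)$ the projection is $m(y)=\E[\beta\mid y]$. By the strong law, the Bayes floor is attained by the column space of the matrix with rows $m(Y_i)^\top$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Space $\mathcal V$ & $1-\eig_j(K_{\mathcal V})$ & Attained by\\
\midrule
linear functions of $y$ & $\OEr_j$ & PCA\\
$\cL$ & $\OEr^*_j$ & the estimator of Section~\ref{sec:upper}\\
$L^2(P)$ & $\OEr^{\Bayes}_j$ & an oracle that knows $F$ and the population\\
\bottomrule
\end{tabular}
\caption{The three floors. Each is nondecreasing in $j$.}\label{tab}
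\end{table}

\section{An estimator that attains the floor}\label{sec:upper}

\subsection{Construction}

Enumerate as $\psi_1,\psi_2,\dots$ the constant $1$, the coordinates $y_1,\dots,y_n$, and then the indicators of the sets $\{y_l\le r_l\text{ for all }l\in S\}$ with $|S|=n-k$ and rational $r_l$. Each $\psi_a$ depends only on a set $S_a$ of $n-k$ dates. For every $P$, these functions span a dense subspace of $\cL$. Let $d=\lfloor p^{1/10}\rfloor$, and let $\Psi$ be the $p\times d$ matrix with entries $\psi_a(Y_i)/\sqrt p$ and columns $\Psi_a$.

\begin{enumerate}
\item Let $\hat W$ hold the top $k$ unit eigenvectors of $Y^\top Y/p$. Let $\hat D$ be the diagonal matrix of the corresponding eigenvalues, each reduced by the mean of the other $n-k$. Put $\hat F=\hat D^{1/2}\hat W^\top$.
\item Let $\hat\Gamma$ be the $d\times k$ matrix whose $a$th row is $p^{-1/2}\,\Psi_a^\top Y_{S_a^c}(\hat F_{S_a^c})^{-1}$.
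\item Obtain $\tilde\Psi$ from $\Psi$ by setting the singular values below $p^{-1/20}$ to zero. Put $\hat U=(\tilde\Psi^{+})^\top\hat\Gamma$, where $+$ denotes the pseudoinverse.
\item Let $H^*$ be an orthonormal basis of $\operatorname{col}(\hat U)$, and let $T_{p,j}=1-\eig_j(\hat U^\top\hat U)$.
\end{enumerate}
If an inverse fails to exist or $\hat U$ has rank less than $k$, set $H^*=H$ and $T_{p,j}=0$. The proof shows that, almost surely, this happens for only finitely many $p$.

\begin{theorem}[Attainment]\label{thm:upper}
Let $F$ be in general position, and let $j\le k$.
\begin{enumerate}
\item[(i)] In every standard model, $T_{p,j}-\err_j(H^*)\to0$ almost surely. In particular, the error of $H^*$ is estimable.
\item[(ii)] In every standard model, $\err_j(H^*)\le\err_j(\hat H)+o(1)$ almost surely, for every estimator $\hat H$ with $q\ge j$ whose columns lie in the span of $\one$ and the columns of $Y$. In particular, $\limsup\err_j(H^*)\le\OEr_j$.
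\item[(iii)] Under sampling from any population, $\limsup\err_j(H^*)\le\OEr_j^*$ almost surely.
\end{enumerate}
\end{theorem}

\subsection{Proof of attainment}

Put $F_p=(B^\top B/p)^{1/2}F$, so that $Y=\sqrt p\,UF_p+Z$. We work on the almost sure event of Lemma~\ref{lem:rates}.

\paragraph{Step 1: the path.}
By Lemma~\ref{lem:rates}(ii), $Y^\top Y/p=F_p^\top F_p+\delta_p^2I+O(p^{-1/5})$. The matrix $F_p^\top F_p$ has rank $k$ and converges to $F^\top GF$, whose nonzero eigenvalues are simple. The Weyl and Davis--Kahan inequalities therefore give $\hat F=D^{1/2}W^\top+O(p^{-1/5})$, where $WDW^\top$ is a rank-$k$ spectral decomposition of $F_p^\top F_p$ with suitable signs. Since $D^{1/2}W^\top$ and $F_p$ have the same Gram matrix, $D^{1/2}W^\top=O_pF_p$ for an orthogonal $O_p$. Replacing $(U,F_p)$ by $(UO_p^\top,O_pF_p)$ changes neither $Y$ nor any $\err_j$. We may thus assume $\hat F=F_p+O(p^{-1/5})$. By general position, the $k\times k$ submatrices of $F_p$ and $\hat F$ have bounded inverses for large $p$.

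\paragraph{Step 2: the held-out dates.}
By Step~1 and Lemma~\ref{lem:rates}(i), the $a$th row of $\hat\Gamma$ is
\[
\Psi_a^\top U\,(F_p)_{S_a^c}(\hat F_{S_a^c})^{-1}+p^{-1/2}\Psi_a^\top Z_{S_a^c}(\hat F_{S_a^c})^{-1}=\Psi_a^\top U+O(p^{-1/5}),
\]
uniformly in $a\le d$. Let $\Pi$ be the orthogonal projector on $\operatorname{col}(\tilde\Psi)$. Since $(\tilde\Psi^+)^\top\Psi^\top=\Pi$ and $\|\tilde\Psi^+\|\le p^{1/20}$,
\begin{equation}\label{eq:Uhat}
\|\hat U-\Pi U\|\le p^{1/20}\sqrt d\;O(p^{-1/5})=O(p^{-1/10}).
\end{equation}
With $K_p:=U^\top\Pi U$, both $\hat U^\top\hat U$ and $U^\top\hat U$ equal $K_p+o(1)$.

\paragraph{Step 3: comparison.}
The truncation gives
\begin{equation}\label{eq:trunc}
\|(I-\Pi)\Psi\|\le p^{-1/20}.
\end{equation}
If $\hat H$ is as in (ii), then $\hat H=\Psi\Xi$ with $\|\Xi\|=O(1)$, by Lemma~\ref{lem:rates}(iii). Hence $\hat H=\Pi\hat H+o(1)$, and
\begin{equation}\label{eq:comp}
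U^\top\hat H\hat H^\top U\preceq K_p+o(1)I .
\end{equation}
Taking $\hat H=H$ and using \eqref{eq:pca} shows that $K_p$ has a bounded inverse for large $p$. Therefore
\[
U^\top H^*H^{*\top}U=U^\top\hat U(\hat U^\top\hat U)^{-1}\hat U^\top U=K_p+o(1).
\]
This proves (i), and with \eqref{eq:comp} it proves (ii).

\paragraph{Step 4: approximation.}
Let $g:\R^n\to\R^k$ have coordinates that are finite linear combinations of the $\psi_a$. For large $p$, the matrix with rows $g(Y_i)^\top/\sqrt p$ is $\Psi\Xi$ with $\|\Xi\|$ constant. By \eqref{eq:trunc} and the strong law, uniformly over unit $c\in\R^k$,
\begin{align*}
p^{-1}\|\Pi Bc\|^2&\ge2p^{-1/2}\langle\Pi\Psi\Xi c,Bc\rangle-\|\Psi\Xi c\|^2\\
&\to2\E[c^\top g\;c^\top\beta]-\E(c^\top g)^2=\E(c^\top\beta_\cL)^2-\E\big(c^\top(g-\beta_\cL)\big)^2 .
\end{align*}
Let $g\to\beta_\cL$ in $L^2(P)$ along a sequence. Since $B^\top B/p\to G$, we obtain $\liminf\eig_j(K_p)\ge\eig_j(K_\cL)$, which is (iii). \qed

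\section{No estimable error is smaller}\label{sec:lower}

\subsection{The lower bound}

Call a population \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] The laws $\nu_\tau$ have densities, and $\inf_\tau\inf_{|z|\le R}\nu_\tau(z)>0$ for every $R$.
\item[(R2)] No nonzero polynomial of degree at most $n+1$ vanishes almost surely at $\beta$.
\item[(R3)] For each $l$, the conditional density of $y_l$ given the other coordinates is at least a positive constant on $[0,1]$.
\end{enumerate}

\begin{remark}\label{rem:reg}
Condition (R2) holds when the law of $\beta$ has a nonzero absolutely continuous part. Condition (R3) follows from (R1) when $\beta$ is bounded. It also holds when all $\nu_\tau$ equal one Student density $\nu$ and $\beta$ has all moments. In that case $\nu(y-x)/\nu(y)$ and its reciprocal are bounded by a polynomial in $x$, so $P/\nu^{\otimes n}$ is bounded above and below. The design simulated by \citet{source}, with Gaussian loadings and $t_5$ noise, is therefore regular.
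\end{remark}

For an estimator $\hat H$ with rows $\hat H_{i\cdot}$, and a scalar or vector function $u$ on $\R^n$, write
\[
\Lambda_p(u)=p^{-1/2}\sum_{i\le p}u(Y_i)\,\hat H_{i\cdot}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $F$ be in general position, and sample from a regular population. Let $\hat H$ be any estimator whose error is estimable. Both $\hat H$ and $T_p$ may be designed with knowledge of $F$ and the population. Then:
\begin{enumerate}
\item[(i)] $\Lambda_p(u)\to0$ in probability for every $u\in L^2(P)$ orthogonal to $\cL$;
\item[(ii)] $\PP\big(\err_j(\hat H)<\OEr_j^*-\epsilon\big)\to0$ for every $j\le q$ and $\epsilon>0$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\err_j(H^*)$ and $T_{p,j}$ both tend to $\OEr^*_j$ in probability for a regular population. So the optimal floor can itself be read from the data.

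\subsection{Proof of the lower bound}

We use two auxiliary notions. Let $\Omega$ be a set of $n-k+1$ dates, and let $\chi_1,\dots,\chi_n$ be bounded, compactly supported Borel functions on $\R$ with $\int\chi_l=0$ for $l\in\Omega$. The function
\begin{equation}\label{eq:u}
u(y)=\frac{\chi_1(y_1)\cdots\chi_n(y_n)}{P(y)}
\end{equation}
is bounded, by (R1). We call it a \emph{test direction}. It is \emph{normalized} if $\int t\chi_l(t)\,dt=1$ for $l\in\Omega$ and $\int\chi_l=1$ for $l\notin\Omega$. By multilinearity, every test direction is a linear combination of normalized ones.

A \emph{twin} of the given population is defined like a population, except that the independent noise coordinates have laws $\nu_{\tau,l}$ that may depend on the date. It must have the same $P$ and the same $G$. Since $\E y_l^2=f_l^\top Gf_l+\E z_l^2$, a twin has $\E z_l^2=\delta^2$ for every $l$. The given population is a twin of itself.

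\paragraph{Step 1: what $T_p$ estimates.}
By Lemma~\ref{lem:transfer}, $T_p-\err(\hat H)\to0$ in probability under sampling from any twin. Let $m'(y)$ be the conditional mean of $\beta$ in that twin. Given $Y$, the rows of $B$ are independent with means $m'(Y_i)$, so
\[
\E\big[\|p^{-1/2}B^\top\hat H-\Lambda_p(m')\|_\Fr^2\,\big|\,Y\big]\le\frac qp\max_{i\le p}\E\big[\|\beta\|^2\,\big|\,y=Y_i\big].
\]
The right side tends to zero almost surely, because the variables in the maximum are i.i.d.\ and integrable. As $B^\top B/p\to G$, it follows that
\begin{equation}\label{eq:post}
U^\top\hat H=G^{-1/2}\Lambda_p(m')+o_P(1),
\end{equation}
and hence
\begin{equation}\label{eq:T}
\|G^{-1/2}\Lambda_p(m')\|_\Fr^2=q-T_p+o_P(1).
\end{equation}
Statement \eqref{eq:T} involves only $Y$, whose law is the same for all twins.

\paragraph{Step 2: a second difference.}
Let $u$ be a normalized test direction. Lemma~\ref{lem:twins} provides $a\in\R^k\setminus\{0\}$ and two twins with conditional means $m+au$ and $m-au$. Add \eqref{eq:T} for these two, and subtract twice \eqref{eq:T} for $m$. The parallelogram law leaves
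\[
2\|G^{-1/2}a\|^2\,\|\Lambda_p(u)\|^2=o_P(1).
\]
The set of $u$ with $\Lambda_p(u)=o_P(1)$ is a linear subspace of $L^2(P)$. It is closed, because $\E\|\Lambda_p(u)\|^2\le\E u(y)^2$. By Lemma~\ref{lem:annih}(ii), it contains $\cL^\perp$. This proves (i).

\paragraph{Step 3: the angles.}
The coordinates of $m-\beta_\cL$ lie in $\cL^\perp$. By (i) and \eqref{eq:post}, $U^\top\hat H=G^{-1/2}\Lambda_p(\beta_\cL)+o_P(1)$. Since $\hat H\hat H^\top\preceq I$,
\[
\Lambda_p(\beta_\cL)\Lambda_p(\beta_\cL)^\top\preceq\frac1p\sum_{i\le p}\beta_\cL(Y_i)\beta_\cL(Y_i)^\top\to\E[\beta_\cL\beta_\cL^\top].
\]
Thus $U^\top\hat H\hat H^\top U\preceq K_\cL+o_P(1)I$, which gives (ii). \qed

\subsection{Entrywise corrections}

Theorem~\ref{thm:lower}(i) applies to soft thresholding, clipping and similar modifications of a principal component.

\begin{corollary}\label{cor}
Let $F$ be in general position, let $j\le k$, and let $\eta:\R\to\R$ be Lipschitz and not affine. Apply $\eta$ to each entry of $\sqrt p\,h_j$, with any measurable choice of sign for $h_j$, and rescale the result to unit length. The error of this estimator is not estimable.
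\end{corollary}

\begin{proof}
Sample from any regular population. We have $\sqrt p\,h_j=Y\hat w$, where $\hat w$ is the $j$th unit eigenvector of $Y^\top Y/p$ divided by the square root of its eigenvalue. By Lemma~\ref{lem:rates}(ii), $\hat w$ converges up to sign to a nonzero $w$ in the row space of $F$. Put $g_\pm(y)=\eta(\pm w^\top y)$. Since $\eta$ is Lipschitz, the estimator is within $o(1)$ of the normalization of $(g_+(Y_i))_{i\le p}$ or of $(g_-(Y_i))_{i\le p}$.

By general position, $w$ has at least $n-k+1$ nonzero coordinates. If $g_+$ or $g_-$ were in $\cL$, Lemma~\ref{lem:annih}(i) would give $\eta^{(n-k+1)}=0$ in distributions. Then $\eta$ would be a Lipschitz polynomial, hence affine. So the components $u_\pm$ of $g_\pm$ in $\cL^\perp$ are nonzero. By the strong law,
\[
\liminf\big(|\Lambda_p(u_+)|+|\Lambda_p(u_-)|\big)\ge\min_\pm\frac{\E u_\pm^2}{(\E g_\pm^2)^{1/2}}>0 .
\]
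This is incompatible with Theorem~\ref{thm:lower}(i).
\end{proof}

\section{The distance between the floors}\label{sec:gaps}

The space $\cL$ contains every square-integrable function of any given $n-k$ dates. So $\OEr^*_j$ lies between the Bayes floor for all $n$ dates and the Bayes floor for any $n-k$ of them. In this sense estimability costs at most $k$ observations. The next theorem shows that both the gain over PCA and the cost can be nearly as large as the loss allows. A population has \emph{common noise} $\nu$ if $\nu_\tau=\nu$ for all $\tau$.

\begin{theorem}[Separation of the floors]\label{thm:gaps}
Let $F$ be in general position.
\begin{enumerate}
\item[(i)] If $n\ge k+2$ and the population has non-Gaussian common noise, then $\OEr_j^*<\OEr_j$ for every $j$.
\item[(ii)] If the population has Gaussian common noise, and $\beta$ is bounded and not almost surely constant, then $\sum_j\OEr_j^{\Bayes}<\sum_j\OEr_j^*<\sum_j\OEr_j$.
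\item[(iii)] For every $\epsilon>0$ there is a regular population with Gaussian common noise and $\E\beta=0$ such that $\OEr_j\ge1-\epsilon$ and $\OEr_j^*\le\epsilon$ for all $j$.
\item[(iv)] For Lebesgue-almost every $F$ and every $\epsilon>0$, there is a regular population with common noise such that $\OEr_j^*\ge1-\epsilon$ and $\OEr_j^{\Bayes}\le\epsilon$ for all $j$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gaps}. Part (i) applies to the equity market design of \citet{source}, where $H^*$ strictly improves all three limiting angles. The loadings in (iii) are sparse. The noise in (iv) is deliberately artificial: it concentrates near a fine lattice, so that $n$ observations decode the loadings while any $n-1$ reveal almost nothing. In that population the subspace can be recovered almost exactly, yet every estimator with estimable error is almost orthogonal to it.

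\section{Relation to prior work}\label{sec:prior}

\citet{source} separate the error of PCA into an estimable part and a non-estimable rotation within $\cB$. Our results concern the first part. They show that its estimability depends on the estimator: it extends from PCA to the much larger family generated by $\cL$, and it fails for the corrections in Corollary~\ref{cor}. The impossibility results of \citet{source} and \citet{gurdogan2024} arise from rotations of the factors and need $k\ge2$. Theorem~\ref{thm:lower} keeps $F$ and $G$ fixed and applies also when $k=1$.

The estimators of \citet{shkolnik2022}, \citet{gurdogan2024} and \citet{yoon2025} lie in the span of the data and the reference vectors. \citet{yoon2025} obtain the asymptotically closest subspace within the span of the leading components and the references. When the reference is $\one$, Theorem~\ref{thm:upper}(ii) shows that $H^*$ is asymptotically at least as accurate as all of these. In Theorem~\ref{thm:gaps}(iii) the vector $\one$ carries no information, so their errors stay near $1$ while that of $H^*$ is near $0$. We make no comparison with methods that use further side information about $B$.

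For $k=1$ and $F=(1,\dots,1)$, a population is the replicated-data model of \citet{aurora}. Their Theorem~4 attains the risk of the average of the $n$ leave-one-out posterior means. That average belongs to $\cL$, so $\beta_\cL$ is at least as good. It is strictly better in their normal example, where $\beta_\cL$ is the Bayes rule and the average is not. They use the Bayes risk as the benchmark from below. Theorem~\ref{thm:lower} gives a bound that is attained, for a different requirement and over the larger class of standard models.

Several tools in the proofs are classical. Lemma~\ref{lem:annih} and the proof of Theorem~\ref{thm:gaps}(iv) use the decomposition of \citet{hoeffding1948}. The moment matching in Lemma~\ref{lem:twins} extends the observation of \citet{robbins1956}. The proof of Theorem~\ref{thm:gaps}(i) is a characteristic function argument in the manner of \citet{klr1973}. The Diophantine estimates in part (iv) are instances of the convergence half of the Khintchine--Groshev theorem.

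\section{Conclusion}

For a path in general position and a regular population, the smallest estimable out-of-subspace error is obtained by projecting the loadings on sums of functions of $n-k$ observations. One estimator reaches this floor and reports its own error, without knowing the path or the noise law.

The lower bound has a definite scope. It demands exact consistency in every standard model, and the ambiguities that it exploits may be numerically small. It also uses the cross-sectional dependence allowed by Assumption~\ref{a:noise}, in the form of a shock to the noise laws on each date. We have not determined the optimal floor when estimability is required only for independent entries whose laws are the same on every date. Finally, the tuning in Section~\ref{sec:upper} was chosen to give almost sure limits, and we make no claim about performance at moderate $p$.

\appendix

\section{Supporting results}\label{app:lemmas}

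\subsection{Concentration}

The first lemma adds rates to the concentration argument of \citet{source}.

\begin{lemma}\label{lem:rates}
In a standard model, with $F_p=(B^\top B/p)^{1/2}F$, the following hold almost surely.
\begin{enumerate}
\item[(i)] $\max_{a\le d}\|\Psi_a\|=O(1)$ and $\max_{a\le d}\max_{l\notin S_a}|\Psi_a^\top z^{(l)}|=O(p^{3/10})$.
\item[(ii)] $Y^\top Y/p=F_p^\top F_p+\delta_p^2I+O(p^{-1/5})$.
\item[(iii)] The smallest singular value of $[\one,Y]/\sqrt p$ is bounded away from zero for large $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v\in\R^p$ is independent of $z^{(l)}$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP\big(|v^\top z^{(l)}|>p^{3/10}\|v\|\big)\le Cp^{-6/5}.
\end{equation}
This remains summable after a union bound over $O(p^{1/10})$ vectors, so the Borel--Cantelli lemma applies to any such family.

Chebyshev's inequality gives $\PP(|\|z^{(l)}\|^2-p\delta_p^2|>p^{4/5})\le Cp^{-3/5}$, which is summable along perfect squares $p$. Both $\|z^{(l)}\|^2$ and $p\delta_p^2$ are nondecreasing in $p$. The latter changes by $O(\sqrt p)$ between consecutive squares, since each variance is at most $\sqrt C$. Hence $\|z^{(l)}\|^2=p\delta_p^2+O(p^{4/5})$. Now apply \eqref{eq:markov} to the other columns of $Z$ and to the columns of $U$. This gives $Z^\top Z/p=\delta_p^2I+O(p^{-1/5})$ and $U^\top Z=O(p^{3/10})$, and (ii) follows.

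The columns of $\Psi$ formed from indicators have norm at most $1$, and the others are bounded by (ii). As $\Psi_a$ is independent of $z^{(l)}$ for $l\notin S_a$, \eqref{eq:markov} gives (i).

Finally, applying \eqref{eq:markov} also to $\one$,
\[
p^{-1}\|c_0\one+Yc\|^2=p^{-1}\|c_0\one+BFc\|^2+\delta^2\|c\|^2+o(c_0^2+\|c\|^2).
\]
Since $|c_0|\le p^{-1/2}\|c_0\one+BFc\|+O(\|c\|)$, this proves (iii).
\end{proof}

\subsection{The orthogonal complement of $\cL$}

\begin{lemma}\label{lem:annih}
Assume (R1).
\begin{enumerate}
\item[(i)] Every test direction is orthogonal to $\cL$. If $g\in\cL$ and $|\Omega|=n-k+1$, then $\prod_{l\in\Omega}\partial_l\,g=0$ in distributions.
\item[(ii)] If (R3) also holds, the test directions span a dense subspace of $\cL^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (R1), the density $P$ is bounded below on compact sets. So every $g\in L^2(P)$ is locally integrable, and $\E[gu]=\int g\prod_l\chi_l\,dy$ for $u$ as in \eqref{eq:u}.

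\emph{(i)} A function of $n-k$ dates omits some $l\in\Omega$, and integration over that coordinate gives zero. For the second claim, take smooth compactly supported $\phi_l$, and let $\chi_l=\phi_l'$ for $l\in\Omega$ and $\chi_l=\phi_l$ otherwise.

\emph{(ii)} Let $g$ be orthogonal to all test directions. We show that $g\in\cL$. Define $A_lg=\int_0^1g\,dy_l$. These operators commute, and by Jensen's inequality and (R3) they are bounded on $L^2(P)$. Given bounded compactly supported $\phi_l$, take $\chi_l=\phi_l-(\int\phi_l)1_{[0,1]}$ for $l\in\Omega$ and $\chi_l=\phi_l$ otherwise. Then
\[
0=\int g\prod_l\chi_l\,dy=\int\Big[\prod_{l\in\Omega}(I-A_l)g\Big]\prod_l\phi_l\,dy .
\]
Hence $\prod_{l\in\Omega}(I-A_l)g=0$ for every $\Omega$ of size $n-k+1$. In the expansion
\[
g=\sum_S\ \prod_{l\in S}(I-A_l)\prod_{l\notin S}A_l\;g,
\]
the terms with $|S|>n-k$ therefore vanish. Each remaining term is a square-integrable function of $y_S$, and so lies in $\cL$.
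\end{proof}

\subsection{Construction of twins}

\begin{lemma}\label{lem:twins}
Assume (R1) and (R2), and let $u$ be a normalized test direction. There are a nonzero $a\in\R^k$ and two twins in which $\E[\beta\mid y]$ equals $m+au$ and $m-au$, respectively.
\end{lemma}

\begin{proof}
Let $r=|\Omega|=n-k+1$, so that $3\le r+1\le n+1$. Choose $a_0\ne0$ orthogonal to the $k-1$ vectors $f_l$, $l\notin\Omega$. By general position, $a_0^\top f_l\ne0$ for $l\in\Omega$. Choose $\beta_0$ with $\beta_0^\top f_l=\int t\chi_l(t)\,dt$ for $l\notin\Omega$.

\emph{Signed densities.} We choose bounded compactly supported functions $\rho_l$, with integral $1$ and first moment $0$, and $\sigma_l$, with integral $0$ and first moment $1$. For $l\in\Omega$, let $\sigma_l=\chi_l$ and let $\rho_l$ be arbitrary. For $l\notin\Omega$, let $\sigma_l$ be arbitrary and let $\rho_l=\chi_l-(\beta_0^\top f_l)\sigma_l$. Then
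\[
s_l=s_l(y_l;\beta):=\rho_l(y_l)+(\beta^\top f_l)\,\sigma_l(y_l)
\]
has integral $1$ and first moment $\beta^\top f_l$. The product $\prod_ls_l$ is a polynomial in $\beta$ of degree at most $n$. On the line $\beta=\beta_0+ta_0$ it has degree at most $r$ in $t$, and the coefficient of $t^r$ is $\prod_{l\in\Omega}a_0^\top f_l\cdot\prod_l\chi_l(y_l)$.

\emph{Moment matching.} By (R2), for large $R$ the form $\E[Q_1(\beta)Q_2(\beta)1_{\|\beta\|\le R}]$ is an inner product on the polynomials of degree at most $n+1$. So there are $c_1>0$ and a function $\kappa$, supported in $\{\|\beta\|\le R\}$ and with $|\kappa|\le1$, such that for all these polynomials
\[
\E[\kappa(\beta)Q(\beta)]=c_1\times\big(\text{coefficient of $t^{r+1}$ in }Q(\beta_0+ta_0)\big).
\]
In particular $\kappa$ is orthogonal to the polynomials of degree at most $2$. For each fixed $y$,
\begin{equation}\label{eq:match}
\E\Big[\kappa\prod_ls_l\Big]=0,\qquad
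\E\Big[\kappa\,\beta\prod_ls_l\Big]=a_1\prod_l\chi_l(y_l),
\qquad a_1:=c_1a_0\prod_{l\in\Omega}a_0^\top f_l\ne0 .
\end{equation}

\emph{Positivity.} Let $q_l(y_l)=\nu_\tau(y_l-\beta^\top f_l)$. By (R1), there is $c\in(0,1/2]$ with $c|s_l|\le q_l$ whenever $\|\beta\|\le R$. Put $c_\tau=c\,1_{\|\beta\|\le R}$, and fix $\theta\in\{-1,1\}$. The new type is $(\tau,e)$ with $e\in\{-1,1\}^n$. It has loading $\beta(\tau)$ and law
\[
2^{-n}\Big(1+\theta\kappa\prod_le_l\Big)\prod_l(1+c_\tau e_l)\;\mu(d\tau).
\]
Given $(\tau,e)$, let the $y_l$ be independent with densities $(q_l+c_\tau e_ls_l)/(1+c_\tau e_l)$. These are probability densities with means $\beta^\top f_l$. They are bounded by $4q_l$, so the noise has uniformly bounded fourth moments.

Summing over $e$, the joint density of $(\tau,y)$ with respect to $\mu(d\tau)\,dy$ is
\[
\prod_lq_l+\theta c^n\kappa\prod_ls_l .
\]
The law of $\tau$ is $(1+\theta c^n\kappa)\mu$, which has mass $1$ and leaves $G$ unchanged. By \eqref{eq:match}, the density of $y$ is still $P$, and the conditional mean of $\beta$ is $m+\theta c^na_1u$. Take $a=c^na_1$.
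\end{proof}

\subsection{From twins to standard models}

The noise in a twin need not be stationary. We restore stationarity by giving each date a random label. The variance bound in Assumption~\ref{a:noise} then requires the total variances under different labels to agree to order $\sqrt p$ for \emph{all} $p$. Independent sampling violates this, by the law of the iterated logarithm, so we first modify a small fraction of the types.

\begin{lemma}\label{lem:transfer}
If $T_p-\err(\hat H)\to0$ in probability in every standard model, then the same holds under sampling from any twin of a population.
\end{lemma}

\begin{proof}
Take i.i.d.\ triples $(\tau_i^0,\tau_i^1,Y_i)$ in which $(\tau_i^0,Y_i)$ follows the population and $(\tau_i^1,Y_i)$ follows the twin. This coupling exists because both give $Y_i$ the law $P$. For a type of either kind, let $v(\tau)\in\R^n$ list the noise variances by date, and let $\dot v=v-v_1\one$. Then $\dot v(\tau_i^0)=0$, $\E\dot v(\tau_i^1)=0$, and $\|\dot v\|\le c_0$ for a constant $c_0$.

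\emph{Balancing.} Fix $L>0$. Starting from $D_0=0$, set
\[
\tau_i=\begin{cases}\tau_i^1&\text{if }\|D_{i-1}\|\le L\sqrt i,\\ \tau_i^0&\text{otherwise,}\end{cases}
\qquad D_i=D_{i-1}+\dot v(\tau_i).
\]
By induction, $\|D_i\|\le L\sqrt i+c_0$ for all $i$. The process $D_i$ is a martingale with $\E\|D_i\|^2\le c_0^2i$. So the second alternative has probability at most $c_0^2/L^2$, and it is independent of the $i$th triple. If $B$ and $B^1$ have rows $\beta(\tau_i)^\top$ and $\beta(\tau_i^1)^\top$, then
\begin{equation}\label{eq:close}
p^{-1}\E\|B-B^1\|_\Fr^2\le4c_0^2\tr G/L^2 .
\end{equation}
The sequences $\beta(\tau_i)\beta(\tau_i)^\top-G$ and $v_l(\tau_i)-\delta^2$ are martingale differences bounded in $L^2$. Hence, almost surely, $B^\top B/p\to G$ and $p^{-1}\sum_{i\le p}v_l(\tau_i)\to\delta^2$ for each $l$.

The choice at step $i$ depends only on $\tau_1,\dots,\tau_{i-1}$. Given the whole sequence $(\tau_i)$, the entries of $Y-BF$ are therefore independent, with laws $\nu_{\tau_i,l}$. (For an original type, $\nu_{\tau,l}=\nu_\tau$.)

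\emph{Labels.} Fix a sequence $(\tau_i)$ for which the above limits hold. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and uniform on $\{1,\dots,n\}$. Given these labels, draw independent entries $Z_{il}\sim\nu_{\tau_i,\xi_l}$. The columns of $Z$ are i.i.d.\ with mean zero. If $\kappa_4$ bounds the fourth moments, conditioning on $\xi_l$ gives
\[
\E(a^\top z^{(l)})^4\le3\kappa_4\|a\|^4,\qquad
\Var\|z^{(l)}\|^2\le\kappa_4p+\|D_p\|^2\le\big(\kappa_4+(L+c_0)^2\big)p .
\]
Also $\delta_p^2\to\delta^2$. So this noise and the loadings $B$ form a standard model, in which $T_p-\err(\hat H)\to0$ in probability.

The convergence persists conditionally on the event $\{\xi_l=l\text{ for all }l\}$, which has probability $n^{-n}$. On that event the data have the law of $Y$ given $(\tau_i)$. Put $\mathcal E(B)=q-p^{-1}\|G^{-1/2}B^\top\hat H\|_\Fr^2$, which differs from the error by $o(1)$ whenever $B^\top B/p\to G$. Integrating over $(\tau_i)$, we find that $T_p-\mathcal E(B)\to0$ in probability.

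By \eqref{eq:close} and the Cauchy--Schwarz inequality, $\E|\mathcal E(B)-\mathcal E(B^1)|=O(1/L)$, uniformly in $p$. Hence
\[
\limsup_p\E\min\{1,|T_p-\mathcal E(B^1)|\}=O(1/L).
\]
The left side does not depend on $L$, so it is zero. Since $(B^1,Y)$ is a sample from the twin, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:gaps}}\label{app:gaps}

Write $x_l=\beta^\top f_l$. In parts (iii) and (iv), $\xi\in\R^k$ has a smooth, even, compactly supported density. After a linear change of variables we may assume that $\E\xi\xi^\top$ satisfies the eigenvalue condition of Assumption~\ref{a:load}. The populations constructed from $\xi$ are regular by Remark~\ref{rem:reg}.

\paragraph{Part (i).}
The linear projection is $\beta_\lin=(FF^\top+\delta^2G^{-1})^{-1}Fy$, so
\[
(FF^\top+\delta^2G^{-1})(\beta-\beta_\lin)=\delta^2G^{-1}\beta-Fz .
\]
The matrix $K_\cL-K_\lin$ is the second moment of the projection of $G^{-1/2}(\beta-\beta_\lin)$ on $\cL$. If it is singular, then $c^\top(\delta^2G^{-1}\beta-Fz)$ is orthogonal to $\cL$ for some $c\ne0$.

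Let $\Phi$ and $\varphi$ be the logarithms, near zero, of the characteristic functions of $\beta$ and $z_l$. Both are twice continuously differentiable. Testing against $e^{\mathrm it^\top y}$ gives
\begin{equation}\label{eq:cf}
\delta^2c^\top G^{-1}\nabla\Phi(Ft)=\sum_{l=1}^n c^\top f_l\,\varphi'(t_l)
\end{equation}
for all small $t$ with at most $n-k$ nonzero coordinates.

Choose $l$ with $c^\top f_l\ne0$, and put $w(s)=\delta^2\nabla^2\Phi(sf_l)G^{-1}c$. Since $n-k\ge2$, we may differentiate \eqref{eq:cf} in any coordinate $t_{l'}$ at the point with $t_l=s$ and all other coordinates zero. For $l'\ne l$ this gives $w(s)^\top f_{l'}=-\delta^2c^\top f_{l'}$. These $f_{l'}$ span $\R^k$, so $w(s)=-\delta^2c$. Taking $l'=l$ now gives $\varphi''(s)=-\delta^2$ near zero. Thus $\nu$ has the moments of a Gaussian law, and so is Gaussian. This contradiction shows that $K_\cL-K_\lin$ is positive definite, which proves (i).

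\paragraph{Part (ii).}
If $K_\cL=K_\lin$, then \eqref{eq:cf} holds for every $c$, with $\varphi'(s)=-\delta^2s$. Using one nonzero coordinate gives $\nabla\Phi(sf_l)=-sGf_l$. So $x_l$ is Gaussian with positive variance, which is impossible for bounded $\beta$. This proves the second inequality.

If the first inequality fails, each coordinate of $m$ lies in $\cL$. Under Gaussian noise $m(y)=\zeta(Fy)$ for a smooth bounded function $\zeta$. Its Jacobian is the posterior covariance divided by $\delta^2$, so $\zeta$ is not constant. By Lemma~\ref{lem:annih}(i), $\prod_{l\in\Omega}(f_l^\top\nabla)\zeta=0$ whenever $|\Omega|=r=n-k+1$.

The $\binom n{k-1}$ forms $w\mapsto\prod_{l\in\Omega}f_l^\top w$ are linearly independent. Indeed, at a nonzero $w$ orthogonal to all $f_l$ with $l\notin\Omega$, only the form indexed by $\Omega$ is nonzero. Their number is the dimension of the space of forms of degree $r$ in $k$ variables, so they span that space. All derivatives of $\zeta$ of order $r$ therefore vanish. Then $\zeta$ is a bounded polynomial, hence constant, a contradiction.

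\paragraph{Part (iii).}
Take standard Gaussian noise. Let $\beta=R\xi$ with probability $R^{-3}$, and $\beta=0$ otherwise. Then $G=R^{-1}\E\xi\xi^\top$, so $\OEr_j\to1$ as $R\to\infty$. The functions $g_l=y_l1_{|y_l|>\sqrt R}$ belong to $\cL$, and $|g_l-x_l|\le|z_l|+\sqrt R$. Hence
\[
\E(g_l-x_l)^2\le\E\big[z_l^21_{|z_l|>\sqrt R}\big]+2R^{-3}(1+R)=O(R^{-2}).
\]
Comparing $\beta_\cL$ with $(FF^\top)^{-1}Fg$ gives $\E\|\beta-\beta_\cL\|^2=O(R^{-2})$. Therefore $\|I-K_\cL\|=O(R^{-1})$.

\paragraph{Part (iv): the path.}
Let $V$ be the row space of $F$. For almost every $F$ and every $\alpha>0$ there is $c>0$ such that
\begin{align}
\|F\mathbf j\|&\ge c\|\mathbf j\|^{-(n-k-1)/k-\alpha}&&\text{for all nonzero $\mathbf j\in\mathbb Z^n$ with a zero coordinate},\label{eq:D1}\\
\dist(\mathbf j,V)&\ge c\|\mathbf j\|^{-k/(n-k)-\alpha}&&\text{for all nonzero $\mathbf j\in\mathbb Z^n$}.\label{eq:D2}
\end{align}
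To see this, give $F$ independent standard Gaussian entries. The left sides are at most $t$ with probabilities $O((t/\|\mathbf j\|)^k)$ and $O((t/\|\mathbf j\|)^{n-k})$, respectively. At the stated powers of $\|\mathbf j\|$ these are summable over the relevant $\mathbf j$, and the Borel--Cantelli lemma applies. Fix such an $F$, and take $\alpha$ sufficiently small in terms of $n$ and $k$.

\paragraph{Part (iv): the population.}
Let $\gamma,s\in(0,1)$, and let $J$ be a large integer. Put $\beta=s\xi$ and $N=J^{(n-k-1/2)/k}$. Let $\nu_0(z)\propto(1+z^2)^{-3}$, and let $\mathcal F_J$ be the Fej\'er kernel of period $1$, degree $J$ and mean $1$. The common noise has the even density
\[
\nu(z)=c_J^{-1}\,\nu_0(z)\,w(Nz),\qquad w=\gamma+(1-\gamma)\mathcal F_J .
\]
The Fourier transform of $\nu_0$ decays faster than any power, so $c_J\to1$. Below, $o(1)$ refers to $J\to\infty$ with $\gamma$ and $s$ fixed. Constants $C$ do not depend on $\gamma$, $s$ or $J$.

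\paragraph{Part (iv): the Bayes floor.}
Put $\eta=J^{-1+\alpha}$. We have $\mathcal F_J(t)\le C/(Jt^2)$ for $|t|\le1/2$. Under $\nu_0$, the fractional part of $Nz$ has density at most $C$. Hence
\[
\PP\big(\dist(Nz_l,\mathbb Z)>\eta\big)\le\gamma+o(1).
\]
Let $\beta$ and $\beta'$ be conditionally independent draws from the posterior given $y$. With probability at least $1-2n\gamma-o(1)$, every coordinate of $N(y-F^\top\beta)$ and of $N(y-F^\top\beta')$ is within $\eta$ of an integer. On this event, $NF^\top(\beta-\beta')\in V$ is within $2\sqrt n\,\eta$ of some $\mathbf j\in\mathbb Z^n$ with $\|\mathbf j\|\le CN$.

Since $N^{k/(n-k)}=J^{1-1/(2(n-k))}$, \eqref{eq:D2} forces $\mathbf j=0$ for large $J$. Then $\|\beta-\beta'\|\le C\eta/N$. It follows that
\[
2\E\|\beta-m(y)\|^2=\E\|\beta-\beta'\|^2\le Cs^2\gamma+o(1).
\]
As $G=s^2\E\xi\xi^\top$, we conclude that $\OEr_k^{\Bayes}\le C\gamma+o(1)$.

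\paragraph{Part (iv): the estimable floor.}
Let $Q=\nu_0^{\otimes n}$. For $|S|\le n-1$ and bounded $g$, we have $\E[\beta g(y_S)]=\int g\,\varrho_S\,dQ$, where
\[
\varrho_S(y_S)=c_J^{-|S|}\,\E\Big[\beta\prod_{l\in S}\frac{\nu_0(y_l-x_l)}{\nu_0(y_l)}\,w\big(N(y_l-x_l)\big)\Big]
\]
and the expectation is over $\beta$ alone. Expand the factors $w$ in Fourier series. There are $O(J^n)$ terms, indexed by $\mathbf j\in\mathbb Z^S$ with $\|\mathbf j\|_\infty\le J$, and their coefficients have modulus at most $1$.

The term $\mathbf j=0$ is at most $Cs^2$, because $\E\beta=0$ and $\log\nu_0$ is Lipschitz. Any other term is, up to its coefficient and a phase, the Fourier transform at $NF\mathbf j$ of a smooth function of $\beta$. This function has fixed compact support, and each of its derivatives is bounded uniformly in $y$ and $J$. By \eqref{eq:D1}, $\|NF\mathbf j\|\ge J^{1/(2k)-\alpha}/C$. These terms therefore decay faster than any power of $J$, and
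\[
\sup\|\varrho_S\|\le Cs^2+o(1).
\]

Now let $g$ be a finite sum of bounded functions of at most $n-k$ dates. Its Hoeffding decomposition under the product law $Q$ is $g=\sum_{|S|\le n-k}g_S$, with bounded $g_S$ satisfying $\|g_S\|_{L^2(Q)}\le\|g\|_{L^2(Q)}$. Since $w\ge\gamma$ and $\beta$ is bounded, $P\ge\gamma^nQ/C$. Hence
\[
\|\E[\beta g]\|\le\big(Cs^2+o(1)\big)\gamma^{-n/2}\,\|g\|_{L^2(P)},
\]
uniformly in $g$. Such $g$ are dense in $\cL$, so $\|K_\cL\|\le Cs^2\gamma^{-n}+o(1)$. Choosing $\gamma$ small, then $s$ small, and then $J$ large gives $\OEr_k^{\Bayes}\le\epsilon$ and $\OEr_1^*\ge1-\epsilon$. \qed

\end{document}
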